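# Tangency along infinite chains of directions in degenerate optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified factor operators of Bednarczuk and Tretyakov are built from finitely many directions. We ask what happens to the tangent cone of the null set when infinitely many are needed. We first consider $C^{p+1}$ mappings into an $\ell^r$-sum of separable Hilbert spaces whose derivatives of order less than $p$ vanish at the given point. The directions of a diagonal infinite chain are shown to be tangent whenever its factor operator has a bounded linear right inverse. We then consider $C^3$ mappings into the trace class whose principal part is the product of two Hilbert–Schmidt operators. Here the tangent cone is the whole 2-kernel, although no bounded linear operator between these spaces is onto. Neither result assumes compactness of the remainder. Counterexamples show that the finite theory does not extend to arbitrary infinite chains. Optimality conditions are derived in both settings.

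**Keywords** Tangent cone · Degenerate mapping · $p$-regularity · Trace class · Optimality conditions

**Mathematics Subject Classification** 46N10 · 47J07 · 47B10 · 90C30

## 1 Introduction

Optimality conditions for the problem

$$\min \varphi(x)\quad\text{subject to}\quad F(x)=0, \tag{1.1}$$

where $F:X\to Y$ acts between Banach spaces, rest on a local description of the set $M(x^*)=\{x\mid F(x)=0\}$ near a feasible point $x^*$. We study the closed cone

$$TM(x^*)=\{h\in X\mid \operatorname{dist}(x^*+th,M(x^*))=o(t)\text{ as }t\downarrow0\}.$$

If $F'(x^*)$ is onto, Lusternik's theorem identifies this cone with $\operatorname{Ker}F'(x^*)$. In the degenerate case, $p$-regularity theory uses a surjective factor operator depending on one direction; see Tretyakov (1984), Avakov (1985), Ledzewicz and Schättler (1998), and Brezhneva and Tretyakov (2003).

Bednarczuk and Tretyakov (2017) went further. If the factor operator along $h_1$ misses a part of $Y$, they cover more of it with a second direction $h_2$, and continue until $Y$ is exhausted after $q$ steps. In infinite dimensions this process need not stop, even for the complementarity equations $a_kb_k=0$, $k=1,2,\dots$. This leads to the question of the present paper.

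*Are the directions still tangent, whatever the higher-order terms of $F$, when the chain $h_1,h_2,\dots$ is infinite?*

In general they are not (Example 3.9). We give a positive answer in two settings.

- Theorem 3.4 treats diagonal chains for mappings into $\ell^r$-sums of separable Hilbert spaces, for all $p\ge2$ and $1\le r<\infty$. The factor operator must have a bounded linear right inverse, and mere surjectivity is insufficient (Example 3.10).
- Theorem 3.6 describes the tangent cone completely for every $C^3$ mapping from pairs of Hilbert–Schmidt operators to the trace class whose principal part is the operator product.

The earlier results known to us do not reach these mappings. Those cited above need a surjective linear operator, and in the second setting none exists. Arutyunov and Izmailov (2004) dispense with closedness of $\operatorname{Im}F'(x^*)$ but retain a covering condition along one direction. Roubal (2026) works with finite-dimensional targets. The higher-order theorems of Frankowska (1990) give openness at all points near $x^*$, which can fail under our assumptions (Example 3.11). Openness of multiplication and of other homogeneous mappings was studied by Balcerzak et al. (2013) and Guerra et al. (2023). The difficulty here is the remainder, and Example 3.9 shows that even uniform openness of the principal part does not overcome it.

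Our main tool is Theorem 3.7. For the spaces considered, any $C^{p+1}$ remainder satisfies an estimate in suitable compactly embedded weighted spaces, with a constant independent of the weights. This resembles the tame estimates of Nash–Moser theory (Hamilton 1982), except that the weights are constructed from the mapping. The proof combines two classical devices. One is the gliding hump argument behind the theorems of Pitt (1936) and Pełczyński (1957); for operator ideals compare Arazy and Lindenstrauss (1975). The other is the maximum principle, used as in the Riesz–Thorin theorem.

## 2 Elements of the $p$-regularity theory

All spaces are real unless stated otherwise. We fix an integer $p\ge2$ and a number $1\le r<\infty$, and put $s=pr$. Throughout we assume that

$$F\text{ is of class }C^{p+1}\text{ near }x^*,\qquad F^{(j)}(x^*)=0\quad(0\le j<p). \tag{2.1}$$

The *principal part* of $F$ is $P(\xi)=F^{(p)}(x^*)[\xi]^p/p!$. By Taylor's formula,

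$$TM(x^*)\subset P^{-1}(0)=\operatorname{Ker}^pF^{(p)}(x^*).$$

**Definition 2.1** The mapping $F$ is *$p$-regular at $x^*$ along $h$* if $P'(h)$ is onto. If also $P(h)=0$, we call $h$ a *regular zero* of $P$.

Regular zeros belong to $TM(x^*)$. For $p=2$, the modified construction is as follows. Let $Y_1=\operatorname{cl}\operatorname{Im}P'(h_1)$. Let $Y_k$ be the closure of the projection of $\operatorname{Im}P'(h_k)$ onto a complement of $Y_1\oplus\dots\oplus Y_{k-1}$. If $Y=Y_1\oplus\dots\oplus Y_q$, the modified 2-factor operator is, up to a constant, $\sum_kP_{Y_k}P'(h_k)$, where $P_{Y_k}$ are the associated projections. We recall a special case of the resulting theorem for comparison only.

**Theorem 2.2** (Bednarczuk and Tretyakov 2017, Theorem 3.5) *Let $p=2$. If the modified 2-factor operator is onto and $F''(x^*)[h_i,h_j]=0$ for all $i,j\le q$, then $h_1\in TM(x^*)$.*

**Remark 2.3** For $p=2$, a nonzero first derivative can be eliminated as usual. Suppose that $Y=\operatorname{Im}F'(x^*)\oplus Y'$ is a topological direct sum and that $X_0=\operatorname{Ker}F'(x^*)$ is complemented. The implicit function theorem solves the first component of $F=0$ in the form $x=x^*+\xi+O(\|\xi\|^2)$, $\xi\in X_0$. The remaining component satisfies (2.1), with second derivative $P_{Y'}F''(x^*)|_{X_0\times X_0}$.

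We write $\ell^r(Y_k)$ for the space of sequences $y_k\in Y_k$ with norm $(\sum_k\|y_k\|^r)^{1/r}$. The trace class and the Hilbert–Schmidt class on $\ell^2$ are denoted by $S^1$ and $S^2$, with norms $\|\cdot\|_1$ and $\|\cdot\|_2$.

## 3 Modified $p$-regularity of infinite order and the tangent cone

**Example 3.1** Let $X=\ell^2(\mathbb R\oplus\ell^2)$ and $Y=\ell^1(\ell^2)$, and let $F$ have principal part

$$P(a,b)=(a_kb_k)_{k\ge1},\qquad a_k\in\mathbb R,\quad b_k\in\ell^2.$$

Let $h_k$ have $a_k=1$ and all other coordinates zero. Then $\operatorname{Im}P'(h_k)$ is the $k$-th summand of $Y$, so the construction of Sect. 2 never stops. No other choice of directions helps. Since $X$ is reflexive and $Y$ is not, no bounded linear operator maps $X$ onto $Y$.

### 3.1 Case $Y=\ell^r(Y_k)$

Let $X$ be a Banach space and let $Y_k$ be separable Hilbert spaces. A sequence $h_1,h_2,\dots\in X$ is called a *diagonal chain* if:

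(i) $h(a):=\sum_ka_kh_k$ defines a bounded operator from $\ell^s$ to $X$;

(ii) $\operatorname{Im}P'(h_k)\subset Y_k$, and the operator $F^{(p)}(x^*)[h_{k_1},\dots,h_{k_{p-1}}]$ is zero unless all its indices coincide;

(iii) $P'(h_j)h_k=0$ for all $j,k$.

Its *modified $p$-factor operator* is $\Psi\xi=(P'(h_k)\xi)_{k\ge1}$. These conditions give

$$P'(h(a))\xi=\big(a_k^{p-1}(\Psi\xi)_k\big)_k,\qquad P(h(a))=0. \tag{3.1}$$

Taking $a_k=\|(\Psi\xi)_k\|$ for $k\le N$ and $a_k=0$ otherwise shows that $\Psi$ is bounded from $X$ to $\ell^s(Y_k)$. This space is in general larger than $Y$.

**Definition 3.2** The mapping $F$ is *modified $p$-regular of infinite order* at $x^*$ along a diagonal chain if $\Psi$ has a bounded linear right inverse $L:\ell^s(Y_k)\to X$.

If $X$ is a Hilbert space, this just means that $\Psi$ is onto $\ell^s(Y_k)$.

**Example 3.3** (Continuation of Example 3.1) Here $p=s=2$ and $\Psi(a,b)=b$. Thus Definition 3.2 holds with $Lb=(0,b)$.

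**Theorem 3.4** *Let $Y=\ell^r(Y_k)$ with separable Hilbert spaces $Y_k$. Let $F$ satisfy (2.1) and be modified $p$-regular of infinite order along a diagonal chain $(h_k)$. Then $h(c)\in TM(x^*)$ for every $c\in\ell^s$.*

*More precisely, there is $C\ge1$ with the following property. Let $\|c\|\le1$, $z\in\operatorname{Ker}\Psi$, $y\in Y$, $t>0$ and $0<\rho\le1$, and assume that*

$$\theta:=t+\|z\|^2+t^{-p}\|y\|\le\rho^{2p-2}/C.$$

*Then there are $a\in\ell^s$ and $b\in\ell^s(Y_k)$ such that*

$$F\big(x^*+t(h(a)+z+Lb)\big)=y,\qquad\|a-c\|\le\rho,\qquad\|b\|\le C\theta\rho^{1-p}. \tag{3.2}$$

Taking $z=0$, $y=0$ and $\rho^{2p-2}=Ct$ gives

$$\operatorname{dist}(x^*+th(c),M(x^*))=O\big(t^{1+1/(2p-2)}\big), \tag{3.3}$$

so the first assertion follows from the second.

**Corollary 3.5** *Let $X=\ell^s(X_k)$ and $Y=\ell^r(Y_k)$ with separable Hilbert spaces $X_k,Y_k$. Let $F$ satisfy (2.1) with $P(x)=(P_k(x_k))_k$, where $P_k:X_k\to Y_k$ are uniformly bounded $p$-forms. Suppose that each $P_k$ has a zero $v_k$, $\|v_k\|\le1$, and that the operators $P_k'(v_k)$ have uniformly bounded linear right inverses.*

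*Then $TM(x^*)$ contains every $h\in X$ whose $k$-th component is a limit of regular zeros of $P_k$ for each $k$. If regular zeros are dense in every $P_k^{-1}(0)$, then $TM(x^*)=\operatorname{Ker}^pF^{(p)}(x^*)$.*

*Proof* Approximate $h$ by $(w_1,\dots,w_m,0,\dots)$, where each $w_k$ is a regular zero of $P_k$. The vectors $w_1,\dots,w_m,v_{m+1},\dots$, placed in their summands, satisfy Definition 3.2. Apply Theorem 3.4 and use the closedness of $TM(x^*)$. □

For instance, equality holds for every $F$ satisfying (2.1) whose principal part is the coordinatewise product $(\ell^{pr})^p\to\ell^r$.

### 3.2 Case $Y=S^1$

Let $X=S^2\times S^2$ and $P(A_1,A_2)=A_1A_2$. If $h_k$ is the pair of matrix units in positions $(k,2k)$ and $(2k-1,k)$, then $\operatorname{Im}P'(h_k)$ consists of the matrices supported on the $k$-th row and column. These ranges overlap, so the chain is not diagonal. Again no bounded linear operator maps $X$ onto $Y$.

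**Theorem 3.6** *Let $F:S^2\times S^2\to S^1$ satisfy (2.1) with $p=2$ and $P(A_1,A_2)=A_1A_2$. Then*

$$TM(x^*)=\{(A_1,A_2)\mid A_1A_2=0\}.$$

*Moreover, there are $C,\varepsilon_0>0$ such that, for $\xi\in X$ and $y\in S^1$ with $\varepsilon:=(\|P(\xi)-y\|_1+\|\xi\|^3)^{1/2}\le\varepsilon_0$,*

$$\operatorname{dist}(x^*+\xi,F^{-1}(y))\le C\varepsilon. \tag{3.4}$$

### 3.3 Weights adapted to a smooth mapping

Both proofs use the following construction. Put $\beta=\min\{1/2,1/r\}$, so that $1/s\le\beta\le1/r$.

Let $V=\ell^s(V_k)$, where each Hilbert space $V_k$ is an orthogonal sum of finite-dimensional subspaces $V_{k,n}$, $n\ge0$, and $V_{1,0}\ne0$. Let $W$ be one of the following spaces:

- $W=\ell^r(W_k)$, with Hilbert spaces $W_k$ split in the same way;
- $W=S^1$, provided that $p=2$ and $r=1$. Its $(k,n)$ coordinate is the matrix entry.

For a coordinate $(k,n)$ set $d^+=\max\{k,n\}$. Set $d^-=k$ in the direct sums and $d^-=\min\{k,n\}$ in $S^1$. In each space, let $H_N$ retain the coordinates with $d^+\le N$, and let $K_N$ retain those with $d^->N$. These projections have norm at most one, and $H_N$ has finite rank. Also $H_N\to I$ and $K_N\to0$ pointwise.

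For $N\le N'$ and $\zeta\in\mathbb C$, define on the complexifications of $V$ and $W$, respectively,

$$\Gamma_{N,N'}(\zeta)=H_N+e^{-\beta\zeta}(I-H_N-K_{N'})+e^{-\zeta/s}K_{N'},$$

$$\Theta_{N'}(\zeta)=H_{N'}+e^{\beta\zeta}(I-H_{N'}-K_{N'})+e^{\zeta/r}K_{N'}.$$

Both are isometries for imaginary $\zeta$. In $S^1$ this holds because $\Theta_{N'}(\zeta)w=UwU$, where $U$ is diagonal, with $N'$ entries equal to $1$ and the rest equal to $e^{\zeta/2}$.

Given integers $1\le N_0<N_1<\cdots$, put $\Gamma_\nu=\Gamma_{N_\nu,N_{\nu+1}}(1)$ and $\Theta_\nu=\Theta_{N_{\nu+1}}(1)$. These operators act coordinatewise, and each coordinate is changed by only finitely many of them. For finitely supported vectors define

$$\|v\|_*=\Big\|\prod_{\nu\ge0}\Gamma_\nu^{-1}v\Big\|,\qquad\|w\|_*=\Big\|\prod_{\nu\ge0}\Theta_\nu w\Big\|.$$

Write $i(d)=\#\{\nu\ge1\mid N_\nu<d\}$ and $i^\pm=i(d^\pm)$. The two products multiply the $(k,n)$ coordinate by

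$$\chi\,e^{i^-/s+\beta(i^+-i^-)}\ \text{ in }V,\qquad e^{i^-/r+\beta(i^+-i^-)}\ \text{ in }W, \tag{3.5}$$

where $\chi=1$ if $d^+\le N_0$, and $\chi=e^\beta<2$ otherwise. In particular,

$$\|v\|\le\|v\|_*,\qquad\|(I-H_{N_\nu})v\|\le e^{-(\nu+1)/s}\|v\|_*. \tag{3.6}$$

Thus $\|\cdot\|_*$-bounded sets are relatively compact in $V$.

**Theorem 3.7** *Let $R:V\to W$ be of class $C^{p+1}$ in a neighbourhood of the ball $\|v\|\le\varrho$. Assume that $R^{(j)}(0)=0$ for $0\le j\le p$ and that $\|R^{(p+1)}\|\le C_R$ on this ball. Let a bounded $p$-linear mapping $B:V^p\to W$, a vector $y\in W$ and an integer $N_0\ge1$ be given.*

*Then $N_1,N_2,\dots$ can be chosen so that, for all $N$ and all finitely supported $v,v_1,\dots,v_p$ with $\|v\|_*\le\varrho$,*

$$\|H_NR(v)\|_*\le C_0C_R\|v\|_*^{p+1},$$

$$\|H_NB(v_1,\dots,v_p)\|_*\le C_0\|B\|\prod_j\|v_j\|_*,\qquad\|H_Ny\|_*\le C_0\|y\|.$$

*The constant $C_0$ depends only on $p$ and $r$.*

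We first show that a single step of the weighting costs arbitrarily little. Let $\|B\|_{\mathbb C}$ be the norm of the complexification of $B$, so that $\|B\|\le\|B\|_{\mathbb C}\le2^p\|B\|$. Put

$$B_{N,N'}(\zeta)=\Theta_{N'}(\zeta)B\big(\Gamma_{N,N'}(\zeta)\,\cdot\,,\dots,\Gamma_{N,N'}(\zeta)\,\cdot\,\big).$$

**Lemma 3.8** *Let $\mathcal B$ be a compact set of bounded $p$-linear mappings $V^p\to W$. Fix $N$ and $\varepsilon>0$. For all sufficiently large $N'$,*

$$\|B_{N,N'}(1)\|_{\mathbb C}\le\|B\|_{\mathbb C}+\varepsilon\qquad(B\in\mathcal B).$$

*If $B$ vanishes whenever one argument lies in $H_NV$, the inequality holds with $\varepsilon=0$ for every $N'\ge N$.*

*Proof* Expand $B_{N,N'}(\zeta)$ using the three projections in each $\Gamma$ and in $\Theta$. Consider a term in which $n_1$ arguments carry $K_{N'}$, $n_2$ arguments carry the middle projection, and the others carry $H_N$. It has the form $e^{-\kappa\zeta}B'$, where

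$$\kappa=n_1/s+n_2\beta-\gamma.$$

Here $\gamma=0$, $\beta$ or $1/r$ according to the projection applied to the value.

*We claim that $\|B'\|\to0$ as $N'\to\infty$ whenever $\kappa<0$.* The mappings $B\mapsto B'$ are linear and uniformly bounded, so the convergence is then uniform on $\mathcal B$.

Since $H_NV$ is finite-dimensional, we may fix the arguments belonging to it and regard $B$ as $(n_1+n_2)$-linear. If $n_1+n_2=0$, the claim follows from the pointwise convergence of the projections. Otherwise there are two cases.

(a) $\gamma=1/r$. Then $n_1/s+n_2/2<1/r$, because either $\beta=1/2$, or $\beta=1/r$ and $n_2=0$.

(b) $\gamma=\beta$. Then $n_2=0$ and $n_1/s<\beta$. This cannot occur for $W=S^1$, where $1/s=\beta$.

In both cases

$$n_1/s+n_2/2<\gamma. \tag{3.7}$$

Suppose the claim fails. By successive truncation we find $\delta>0$, integers $m_1<m_2<\cdots$, and tuples $v^l=(v^l_1,\dots,v^l_{n_1+n_2})$ in the unit ball with two properties. The first $n_1$ entries of $v^l$ are supported in the summands $m_l<k\le m_{l+1}$. Moreover $\|E_lB(v^l)\|\ge\delta$, where

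$$E_l=H_{m_{l+1}}K_{m_l}\ \text{ in case (a)},\qquad E_l=H_{m_{l+1}}-H_{m_l}\ \text{ in case (b)}.$$

For independent random signs $\sigma_j^l$, with all sums taken over $l\le m$, we have

$$\sum_lE_lB(v^l)=\mathbb E\Big[\Big(\sum_l\Big(\prod_j\sigma_j^l\Big)E_l\Big)B\Big(\sum_l\sigma_1^lv_1^l,\sum_l\sigma_2^lv_2^l,\dots\Big)\Big].$$

Every operator $\sum_l\pm E_l$ has norm at most one. In $S^1$ it is a compression to diagonal blocks followed by a change of signs.

Each of the first $n_1$ arguments on the right has norm at most $m^{1/s}$. Each remaining argument has expected norm $O(m^{1/2})$, since $\ell^s(V_k)$ has type 2 for $2\le s<\infty$. By independence, the right side has norm $O(m^{n_1/s+n_2/2})$.

The left side has norm at least $\delta m^\gamma$. In case (a), its terms occupy disjoint summands, or disjoint diagonal blocks of $S^1$. In case (b), we use

$$\Big\|\sum_lw_l\Big\|\ge\Big(\sum_l\|w_l\|^{1/\beta}\Big)^\beta$$

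for vectors with disjoint coordinate supports in $\ell^r(W_k)$. This follows from superadditivity of $t^{r/2}$ for $r\ge2$, and from Minkowski's inequality for $r<2$. Letting $m\to\infty$ contradicts (3.7), and the claim follows.

Let $\eta$ be the sum of $\|B'\|_{\mathbb C}$ over the terms with $\kappa<0$. The sum of the other terms is a bounded holomorphic function of $\zeta$ in the right half-plane. On the imaginary axis its norm is at most $\|B\|_{\mathbb C}+\eta$. By the Phragmén–Lindelöf principle, the same bound holds at $\zeta=1$. Since $\kappa\ge-1$, the omitted terms contribute at most $e\eta$ there. Hence

$$\|B_{N,N'}(1)\|_{\mathbb C}\le\|B\|_{\mathbb C}+4\eta,$$

which proves the first assertion.

Under the additional assumption, every nonzero term has $n_1+n_2=p$. Then $\kappa\ge p/s-1/r=0$, so $\eta=0$. □

*Proof of Theorem 3.7* We may assume $C_R=1$ and $\|B\|,\|y\|\le1$ by normalization. Choose a unit coordinate vector $e\in V_{1,0}$. The estimate for $y$ is the estimate for the $p$-linear mapping $y\prod_j\langle v_j,e\rangle$, evaluated at $(e,\dots,e)$.

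Put $\pi_0=I$ and $\pi_\mu=I-H_{N_{\mu-1}}$ for $\mu\ge1$. Let $\mathcal B_\mu$ consist of the $p$-linear mappings

$$R^{(p+1)}(w)[\xi,\pi_\mu\cdot,\dots,\pi_\mu\cdot],\qquad w,\xi\in H_{N_\mu}V,\quad\|w\|\le\varrho,\quad\|\xi\|\le1.$$

Add to $\mathcal B_0$ the mapping $B$ and the mapping representing $y$. Each $\mathcal B_\mu$ is compact, lies in the unit ball, and depends only on $N_0,\dots,N_\mu$.

For a $p$-linear mapping $T$, define

$$T^{0}=T,\qquad T^{\nu+1}=\Theta_\nu T^{\nu}(\Gamma_\nu\cdot,\dots,\Gamma_\nu\cdot).$$

Once $N_0,\dots,N_\nu$ are fixed, the set $\{T^\nu\mid T\in\mathcal B_0\cup\dots\cup\mathcal B_\nu\}$ is determined and compact. Choose $N_{\nu+1}>N_\nu$ by applying Lemma 3.8 to this set with $\varepsilon=2^{-\nu}$.

If $T\in\mathcal B_\mu$ and $\nu<\mu$, then $T^\nu$ vanishes whenever an argument lies in $H_{N_\nu}V$. By the last assertion of the lemma, these earlier steps do not increase its norm. Consequently $\|T^\nu\|_{\mathbb C}\le2^p+2$ for all $\nu$ and all $T\in\bigcup_\mu\mathcal B_\mu$. Taking $\nu$ large, we obtain

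$$\|H_NT(v_1,\dots,v_p)\|_*\le(2^p+2)\prod_j\|v_j\|_*. \tag{3.8}$$

This proves the assertions about $B$ and $y$.

For finitely supported $v$, put

$$\xi_\mu=\pi_\mu H_{N_\mu}v,\qquad w_{\mu,\tau}=\xi_0+\dots+\xi_{\mu-1}+\tau\xi_\mu\quad(0\le\tau\le1).$$

These points form a polygonal path from $0$ to $v$. Differentiate the Taylor polynomial $\sum_{j\le p}R^{(j)}(w)[v-w]^j/j!$ as its centre $w$ moves along this path. The sum telescopes and gives

$$R(v)=\frac1{p!}\sum_\mu\int_0^1R^{(p+1)}(w_{\mu,\tau})[\xi_\mu][v-w_{\mu,\tau}]^p\,d\tau.$$

Here $w_{\mu,\tau}\in H_{N_\mu}V$ and $\|w_{\mu,\tau}\|\le\varrho$. The vector $v-w_{\mu,\tau}$ lies in $\pi_\mu V$ and satisfies $\|v-w_{\mu,\tau}\|_*\le\|v\|_*$. By (3.6), $\|\xi_\mu\|\le e^{-\mu/s}\|v\|_*$. Applying (3.8) and summing the geometric series completes the proof. □

### 3.4 Proofs of the tangency theorems

*Proof of Theorem 3.4* We may assume that $c$ is finitely supported. The general case follows by truncating $c$ within $\rho/2$, replacing $\rho$ by $\rho/2$, and enlarging $C$.

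Let $W=Y$, with orthonormal bases of the $Y_k$ indexed by $n\ge1$. Let $V$ consist of the triples $v=(a,b,\tau)$. The scalar $a_k$ occupies position $(k,0)$, the vector $b_k\in Y_k$ occupies the positions $(k,n)$ with $n\ge1$, and the scalar $\tau$ is added to $V_{1,0}$. Define

$$Jv=h(a)+Lb+\tau z/\|z\|,$$

omitting the last term if $z=0$. Put

$$R(v)=F(x^*+Jv)-P(Jv),\qquad B=\tfrac1{p!}F^{(p)}(x^*)[J\cdot,\dots,J\cdot].$$

The norm of $J$ is bounded independently of $z$. Hence $\varrho$, $C_R$ and a bound for $\|B\|$ can be chosen independently of $z$. Apply Theorem 3.7 with $N_0$ so large that $c$ is supported in $k\le N_0$. Then $\|c\|_*=\|c\|$.

Write $v=v'+v''$, where $v'=(a,0,0)$ and $v''=(0,b,\|z\|)$. By (3.1), the equation in (3.2) is equivalent to

$$(a_k^{p-1}b_k)_k=E(v):=t^{-p}y-\sum_{d=2}^p\binom pdB[v']^{p-d}[v'']^d-t^{-p}R(tv). \tag{3.9}$$

Suppose that $v$ is finitely supported, $\|a\|_*\le2$, $\|b\|_*\le1$, $\|z\|\le1$ and $4t\le\varrho$. Theorem 3.7 gives

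$$\|H_NE(v)\|_*\le C_1(\theta+\|b\|_*^2), \tag{3.10}$$

where $C_1\ge1$ is independent of $c,z,y,t,\rho$ and $N$.

Put $\omega_k=e^{i(k)}$, and let $\Lambda_k$ multiply the $n$-th coordinate of $Y_k$ by $e^{\beta(i^+-i^-)}$. By (3.5),

$$\|u\|_*^r=\sum_k\omega_k\|\Lambda_ku_k\|^r\quad(u\in W),$$

$$\|a\|_*\le2\Big(\sum_k\omega_k|a_k|^s\Big)^{1/s},\qquad\|b\|_*\le2\Big(\sum_k\omega_k\|\Lambda_kb_k\|^s\Big)^{1/s}.$$

Let $\delta=2C_1\theta$ and $\Omega_N=\{u\in H_NY\mid\|u\|_*\le\delta\}$. Choose signs $\epsilon_k=\pm1$ with $\epsilon_kc_k\ge0$. For $u\in\Omega_N$ define

$$\mu_k=\|\Lambda_ku_k\|^{1/p},\qquad a_k=c_k+\frac{\epsilon_k\rho\mu_k}{2\delta^{1/p}},\qquad b_k=\frac{u_k}{a_k^{p-1}},$$

with $b_k=0$ when $u_k=0$. Then $a_k^{p-1}b_k=u_k$ and

$$\|\Lambda_kb_k\|\le(2\delta^{1/p}/\rho)^{p-1}\mu_k.$$

In particular, $v(u)=(a,b,\|z\|)$ depends continuously on $u$. Since $\sum_k\omega_k\mu_k^s=\|u\|_*^r\le\delta^r$, we get

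$$\|a-c\|_*\le\rho,\qquad\|b\|_*\le2^{p+1}C_1\theta\rho^{1-p}. \tag{3.11}$$

Take $C\ge\max\{4^{p+1}C_1^2,4/\varrho\}$. Then $\|b\|_*^2\le\theta\le1$, and the conditions preceding (3.10) hold. Hence $u\mapsto H_NE(v(u))$ maps the finite-dimensional ball $\Omega_N$ into itself.

Brouwer's theorem gives a fixed point $u_N$. By (3.9), the vector $v_N=v(u_N)$ satisfies

$$H_N\big(F(x^*+tJv_N)-y\big)=0.$$

By (3.6) and (3.11), a subsequence of $v_N$ converges in $V$. Its limit satisfies (3.2). □

*Proof of Theorem 3.6* The description of the cone follows from (3.4) with $y=0$, so we prove (3.4). The case $\varepsilon=0$ is trivial. Otherwise, by approximation, we may assume that the entries of $\xi=(A_1,A_2)$ are finite matrices.

Choose an isometry $\iota:\ell^2\oplus\ell^2\to\ell^2$ with $A_1\iota=0$ and $\iota^*A_2=0$. Let $V$ consist of the pairs $(\tau,Z)$, where $\tau\in V_{1,0}=\mathbb R$ and $Z$ is a Hilbert–Schmidt operator on $\ell^2\oplus\ell^2$. The $(k,n)$ coordinate of $Z$ is the $2\times2$ array formed by the $(k,n)$ entries of its four blocks. Denote the two block rows of $Z$ by $Z_1,Z_2:\ell^2\oplus\ell^2\to\ell^2$, and put

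$$J(\tau,Z)=\tau\xi/\|\xi\|+(Z_1\iota^*,\iota Z_2^*),$$

omitting the first term if $\xi=0$. Then $\|J\|\le2$ and

$$P(J(\|\xi\|,Z))=P(\xi)+Z_1Z_2^*. \tag{3.12}$$

Apply Theorem 3.7 to $R(v)=F(x^*+Jv)-P(Jv)$ and to the vector $y-P(\xi)$, with $N_0=1$. Let $D=\operatorname{diag}(e^{i(k)/2})$ and $\widetilde D=D\oplus D$. By (3.5), for finite matrices,

$$\|u\|_*=\|DuD\|_1,\qquad\|Z\|_*^2\le e\big(\|\widetilde DZ\|_2^2+\|Z\widetilde D\|_2^2\big).$$

For $u\in H_NS^1$ put $g=DuD$ and

$$\Sigma(u)=\widetilde D^{-1}\begin{pmatrix}(gg^*)^{1/2}&g\\g^*&(g^*g)^{1/2}\end{pmatrix}\widetilde D^{-1},\qquad Z(u)=\Sigma(u)^{1/2}.$$

The singular value decomposition of $g$ shows that $\Sigma(u)$ is positive semidefinite. Thus $Z(u)$ is a symmetric finite matrix depending continuously on $u$. The upper right block of $Z(u)Z(u)^*=\Sigma(u)$ gives $Z_1Z_2^*=u$. Furthermore,

$$\|Z(u)\|_*^2\le2e\operatorname{tr}(\widetilde D\Sigma(u)\widetilde D)=4e\|u\|_*.$$

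Set $v(u)=(\|\xi\|,Z(u))$ and $\Phi(u)=H_N\big(y-P(\xi)-R(v(u))\big)$. As long as $\|v(u)\|_*\le\varrho$, Theorem 3.7 yields

$$\|\Phi(u)\|_*\le C_1\big(\varepsilon^2+\|u\|_*^{3/2}\big),$$

with $C_1$ and $\varrho$ depending only on $F$. For sufficiently small $\varepsilon_0$, the mapping $\Phi$ therefore preserves the ball $\|u\|_*\le2C_1\varepsilon^2$ of $H_NS^1$.

By (3.12), a fixed point $u_N$ satisfies $H_N(F(x^*+Jv(u_N))-y)=0$. Also $\|Z(u_N)\|_*\le C\varepsilon$. By (3.6), we can pass to a convergent subsequence and obtain (3.4). □

### 3.5 Role of the assumptions

Let $(g_k)$ be a dense sequence of finitely supported vectors in the unit ball of $\ell^2$. Then $\pi\xi=\sum_k\xi_kg_k$ maps $\ell^1$ onto $\ell^2$. Choose an orthonormal system $f,u_1,v_1,u_2,v_2,\dots$ such that $u_k,v_k\perp g_1,\dots,g_k$. For $a,b\in\ell^2$ put

$$T(a,b)=\sum_k(a_ku_k+b_kv_k),\qquad ab=(a_kb_k)_k.$$

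For nonzero scalars $\alpha$ and $\kappa$, the equation

$$\pi(ab)+\alpha T(a,b)=\kappa f \tag{3.13}$$

has no solution. Indeed, let $\rho_k^2=\sum_{j\ge k}(a_j^2+b_j^2)$. Projecting (3.13) onto the closed span of $u_j,v_j$, $j\ge k$, gives

$$|\alpha|\rho_k\le\sum_{j>k}|a_jb_j|\le\rho_{k+1}^2/2.$$

Since $\rho_k\downarrow0$, we have $\rho_k=0$ for large $k$. Downward induction gives $\rho_1=0$, which contradicts $\kappa\ne0$.

**Example 3.9** (Theorem 2.2 fails for infinite chains) Define $F:\mathbb R\times\ell^2\times\ell^2\to\ell^2$ by

$$F(\tau,a,b)=\pi(ab)+\tau^2T(a,b)-\tau^3f.$$

Let $h_1=(1,e_1,0)$ and $h_k=(0,e_k,0)$ for $k\ge2$. Then $F''(0)[h_i,h_j]=0$ for all $i,j$, and $\operatorname{Im}P'(h_k)=\mathbb Rg_k$. With orthogonal complements, the construction of Sect. 2 decomposes $Y$ into a Hilbert sum. Nevertheless, by (3.13), every zero of $F$ has $\tau=0$. Hence $h_1\notin TM(0)$.

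The principal part $\pi(ab)$ is even uniformly open with exponent $1/2$. To change a scalar product $a_kb_k$ by $\eta$, move its larger factor away from zero by $|\eta|^{1/2}$. The other factor then needs a correction of at most $|\eta|^{1/2}$.

**Example 3.10** (The right inverse must be linear) Define $F:\mathbb R\times\ell^1\times\ell^2\times\ell^2\to\ell^2\oplus\ell^1$ by

$$F(\tau,\xi,a,b)=\big(\tau\pi\xi+\tau^2T(a,b)-\tau^3f,\ ab-\tau^2\xi\big).$$

View the target as the $\ell^1$-sum of $\ell^2,\mathbb R,\mathbb R,\dots$. The vectors $h_1=(1,0,0,0)$ and $h_{k+1}=(0,0,e_k,0)$ form a diagonal chain. Its factor operator $\Psi(\tau,\xi,a,b)=(\pi\xi,b)$ is onto $\ell^2(Y_k)$. At a zero with $\tau\ne0$, eliminating $\xi$ would give a solution of (3.13). Hence $h_1\notin TM(0)$.

**Example 3.11** (Openness may fail near $x^*$) In Example 3.1, let $x'$ denote $x$ with $a_1$ replaced by zero. Let $U$ embed $X$ isometrically into the second summand of $Y$, with range orthogonal to a unit vector $f$ of that summand. Put $F(x)=P(x)+a_1^2Ux'$. Theorem 3.4 applies, and $F(th_1)=0$.

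If $F(x)=\kappa f$ with $\kappa\ne0$, then $x'\ne0$. Projection onto $f^\perp$ in the second summand gives

$$a_1^2\|x'\|\le|a_2|\,\|b_2\|\le\|x'\|^2/2,$$

so $\|x'\|\ge2a_1^2$. Thus $F$ is not open at any point $th_1$ with $t\ne0$.

**Remark 3.12** The exponent in (3.3) cannot be improved. The mapping

$$\big(a_1^{p-1}b_1,\ a_2^{p-1}b_2+a_1^{p-2}b_2^2+a_1^{p+1}\big)$$

satisfies Definition 3.2 with two nonzero summands. At a zero with $a_1>0$, the discriminant of the second equation gives $a_2^{2p-2}\ge4a_1^{2p-1}$.

**Remark 3.13** For $p\ge3$, condition (ii) requires mixed terms to vanish, whereas Bednarczuk and Tretyakov (2017) use projections of such terms. Some additional restriction is needed even in finite dimensions. Consider

$$F(x)=\big(x_1^2x_4-x_1x_2^2,\ x_1x_2x_5,\ x_2^2x_3+x_1(x_3^2+x_4^2)+x_1^4\big).$$

Their modified 3-factor operator along $e_1,e_2$ is $\xi\mapsto(2\xi_4,\xi_5,2\xi_3)$. It is onto and annihilates $e_1$ and $e_2$, as their Theorem 3.11 requires. However, if $x_1>0$ and the first component vanishes, the third equals $x_1(x_3^2+x_3x_4+x_4^2)+x_1^4>0$. Hence $e_1$ is not tangent, and that theorem does not hold as stated.

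## 4 Degenerate optimization problems

We return to problem (1.1). The following multiplier rule is an infinite-order counterpart of Theorem 4.3 of Bednarczuk and Tretyakov (2017).

**Theorem 4.1** (Case $Y=\ell^r(Y_k)$) *Under the assumptions of Theorem 3.4, let $x^*$ be a local minimizer of (1.1), and let $\varphi$ be Fréchet differentiable at $x^*$. Then there is a unique $\lambda\in\ell^{s/(s-1)}(Y_k)$ such that*

$$\varphi'(x^*)\xi+\sum_{k=1}^\infty\langle\lambda_k,P'(h_k)\xi\rangle=0\qquad(\xi\in X).$$

*Proof* Since $\pm h(a)\in TM(x^*)$, we have $\varphi'(x^*)h(a)=0$ for all $a\in\ell^s$.

Let $z_0\in\operatorname{Ker}\Psi$ be a unit vector and let $\eta>0$ be small. Apply (3.2) with $c=0$, $y=0$, $\rho=1$, $z=\pm\eta z_0$ and $t\le\eta^2$. This gives feasible points with $\|a\|\le1$ and $\|b\|\le2C\eta^2$. Minimality, followed by $t\downarrow0$, yields

$$\pm\eta\,\varphi'(x^*)z_0\ge-2C\|L\|\,\|\varphi'(x^*)\|\,\eta^2.$$

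Letting $\eta\downarrow0$ shows that $\varphi'(x^*)$ vanishes on $\operatorname{Ker}\Psi$. Therefore $\varphi'(x^*)=\varphi'(x^*)L\Psi$, and we take $\lambda=-L^*\varphi'(x^*)$. Uniqueness follows because $\Psi$ is onto. □

**Theorem 4.2** (Case $Y=S^1$) *Under the assumptions of Theorem 3.6, let $\varphi$ be of class $C^2$ near $x^*$. If $x^*$ is a local minimizer of (1.1), then*

$$\varphi'(x^*)=0,\qquad\varphi''(x^*)[\xi]^2\ge0\quad\text{whenever }P(\xi)=0.$$

*Conversely, suppose that $\varphi'(x^*)=0$ and that, for some $\alpha>0$, $\varphi''(x^*)[\xi]^2\ge\alpha\|\xi\|^2$ whenever $P(\xi)=0$. Then $x^*$ is a strict local minimizer.*

*Proof* The tangent cone contains the subspaces $S^2\times\{0\}$ and $\{0\}\times S^2$. Hence $\varphi'(x^*)=0$ at a minimizer. The second condition follows by expanding $\varphi$ at feasible points $x^*+t\xi+o(t)$.

For the converse, let $x^*+\xi$ be feasible and close to $x^*$. Then $\|P(\xi)\|_1=O(\|\xi\|^3)$. Applying (3.4) to $P$ itself gives a zero of $P$ within $O(\|\xi\|^{3/2})$ of $\xi$. Consequently

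$$\varphi(x^*+\xi)-\varphi(x^*)\ge\tfrac\alpha2\|\xi\|^2+o(\|\xi\|^2).\qquad\square$$

## 5 Conclusions

The modified construction of factor operators does not extend to all infinite chains. It does extend to diagonal chains in $\ell^r$-sums of separable Hilbert spaces when the factor operator has a bounded linear right inverse. For the product of Hilbert–Schmidt operators, the tangent cone is the whole 2-kernel for every $C^3$ remainder. In both settings, compact invariant sets are constructed from the smoothness of the remainder, so no compactness has to be assumed.

The proofs use the discrete coordinates of the target. They do not cover the pointwise product $L^2(0,1)\times L^2(0,1)\to L^1(0,1)$, and we do not know whether the description of the tangent cone in Theorem 3.6 holds for that principal part.
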